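# How far from minimum effort is matrix balancing? Bounds for contracting cooperative networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ofir, Bullo and Margaliot compute local gains that make a nonlinear network contracting by balancing a constant majorant of its Jacobian. We bound how much effort any other choice of constant gains and norm can save. We treat strongly connected cooperative networks of scalar subsystems, none of which decays on its own faster than the target rate. Let $\rho$ be the spectral radius of the unweighted interaction graph. Balancing costs at most $1+2e\rho$ times the optimum, and on every graph the ratio can approach $1+2\rho$. The worst ratio is exactly $1+2\rho$ for symmetric majorants, and exactly $1+e\Delta$ for equal cost weights and degrees at most $\Delta$. The bounds extend to sign-symmetric networks under monotonic norms. The main tool is a converse cyclic small-gain theorem whose constant per link depends neither on the cycle length nor on the time scales of the nodes.

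## I. Introduction

A contracting system forgets its initial condition and entrains to periodic inputs [2], [3]. In a large network one would like to obtain these properties from local feedback at the lowest possible cost.

Building on [4], [5], Ofir, Bullo and Margaliot [1] gave a fast design method. They replace each entry of the Jacobian by its worst value over time and state, and stabilize the resulting Metzler matrix optimally by matrix balancing. For scalar subsystems, they note that the design is optimal if the Jacobian equals this majorant at some point. They give no bound on the excess cost otherwise. They also propose studying space- and time-dependent norms.

This paper determines the worst-case excess cost up to a factor $e$ on every strongly connected graph, and exactly in two cases. The upper bounds concern scalar subsystems whose diagonal Jacobian entries are at least $-\eta$, where $\eta$ is the target rate. The network is either cooperative, with any norm allowed, or sign-symmetric, with any monotonic norm allowed.

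- For every graph $G$ and all cost weights, the worst ratio of the balancing cost to the optimum lies between $1+2\rho(G)$ and $1+2e\rho(G)$. The constant $2e$ cannot be replaced by a number below $4$.
- The worst ratio equals $1+2\rho(G)$ for symmetric majorants. It equals $1+e\Delta$ for equal weights and graphs of degree at most $\Delta$.
- For time-invariant cooperative networks, the upper bounds also cover space- and time-dependent norms, provided that the gains must work under every periodic additive input. Without this proviso the saving is unbounded.

We also construct networks in which a factor $\Delta$ can be saved, but quadratic and diagonally weighted $L_p$ norms save at most a factor $10$.

The upper bounds come from a necessary condition on cycles. In a constant Hurwitz Metzler matrix, every cycle has gain below one [6, Thm. 4.14]. In a nonlinear network, however, the links of a cycle need not be strong at the same time. Averaging over its $L$ links then loses a factor $L$ per link. Activating the links once each, in order, works for equal local gains but can be arbitrarily wasteful for unequal ones. We construct a recursive schedule that loses at most $2e$ per link for all gains.

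The closest earlier bounds that we know are in discrete time. Blondel, Nesterov and Theys [7] showed that the entrywise maximum of $k$ non-negative matrices overestimates their joint spectral radius by at most a factor $k$; see also [8]. There the links of a cycle can be used in consecutive steps without loss, so no scheduling problem arises. Our passage from cycles to $\rho(G)$ is Friedland's inequality [9]. For equal gains, the constant $e$ is an analogue of the Bohnenblust–Karlin bound on a norm by the numerical radius [10], which Glickfeld showed to be sharp [11]. Metzler majorants of signed matrices are known to be arbitrarily conservative (see, e.g., [12]). Quadratic norms are known to lose the square root of the dimension for general matrix families in discrete time [13].

*Notation.* Inequalities between matrices are entrywise. The spectral radius and abscissa are $\rho(\cdot)$ and $\alpha(\cdot)$. The all-ones vector is $\mathbb 1$, and $E_{ij}$ is the matrix whose only non-zero entry is a one in position $(i,j)$. We write $V:=\operatorname{diag}(v)$. A Metzler matrix has no negative entry off the diagonal. A norm is monotonic if it is non-decreasing in the modulus of each coordinate. The letter $e$ always denotes Euler's number.

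## II. Problem formulation

We study $m\ge2$ scalar subsystems with constant local gains,

$$\dot x_i=f_i(t,x)-v_ix_i,\qquad i=1,\dots,m,\tag{1}$$

on a convex set $\Omega\subseteq\mathbb R^m$. The Jacobian $J:=\partial f/\partial x$ is continuous and bounded. Fix a rate $\eta>0$ and weights $w\in\mathbb R^m_{>0}$. The problem in [1] is to minimize $w^Tv$ subject to

$$\mu(J(t,x)-V)\le-\eta\quad\text{for all }t\ge0,\ x\in\Omega,\tag{2}$$

where the matrix measure $\mu$ may also be chosen.

The majorant $\hat J$ has entries $\hat J_{ii}:=\sup J_{ii}$ and $\hat J_{ij}:=\sup|J_{ij}|$ for $i\ne j$. Put

$$A=(a_{ij}):=\hat J+\eta I.$$

There is a *link* $j\to i$ if $i\ne j$ and $a_{ij}>0$. We write $G=(g_{ij})$ both for this graph and for its $0/1$ adjacency matrix, with $g_{ij}=1$ for a link $j\to i$. Let $\Delta$ be the largest in-degree or out-degree.

**Assumption 1.** The graph $G$ is strongly connected. For all $t,x$ and $i\neq j$,

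$$J_{ii}(t,x)+\eta\ge0,\qquad J_{ij}(t,x)J_{ji}(t,x)\ge0.$$

Strong connectivity is also assumed in [1, Thm. 4], and the first inequality is the pointwise form of the hypothesis $\hat J+\eta I\ge0$ made there. We call the second inequality *sign-symmetry*. It holds if the network is *cooperative*, that is, if $J(t,x)$ is always Metzler.

A vector $v\in\mathbb R^m$ is *admissible* if at least one of the following holds.

- **(a)** The network is cooperative, and (2) holds for some norm.
- **(b)** Condition (2) holds for some monotonic norm.
- **(c)** The network is cooperative and time-invariant, $\Omega$ is open, and the following is true for every $T>0$ and every continuous $T$-periodic input $r$. Each $T$-periodic solution $\xi$ of $\dot x=f(x)-Vx+r(t)$ admits a constant $C$ such that $|x(t)-\xi(t)|\le Ce^{-\eta t}|x(0)-\xi(0)|$ for all solutions starting near $\xi(0)$.

The stability property in (c) follows if each forced system contracts at rate $\eta$ in a norm uniformly equivalent to a fixed one. That norm may depend on the state, on time, and on the input.

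Let $\mathrm{OPT}$ be the infimum of $w^Tv$ over admissible $v$, and let $\mathrm{BAL}$ be the cost of the design in [1]. We want to know how large $\mathrm{BAL}/\mathrm{OPT}$ can be.

Section III collects known tools. Section IV proves the bounds and gives the extremal networks. Section V applies them to an epidemic model, and Section VI states what is left open.

## III. Preliminaries

### A. The balancing design

A matrix is *balanced* if its $i$th row sum equals its $i$th column sum for every $i$. For $d\in\mathbb R^m_{>0}$, set

$$F(d):=\sum_{i,j}w_ia_{ij}d_j/d_i.$$

**Theorem 1** ([1, Thms. 2–4 and Prop. 3]). *Suppose that $A$ is non-negative and irreducible. Then $F$ attains its minimum, and does so exactly at those $d$ for which $(w_ia_{ij}d_j/d_i)$ is balanced. For such $d$, the gains $v_i^*:=\sum_ja_{ij}d_j/d_i$ minimize $w^Tv$ subject to $\alpha(\hat J-V)\le-\eta$, and satisfy (2) for a monotonic norm.*

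Hence $\mathrm{OPT}\le\mathrm{BAL}=\min_dF(d)$.

### B. Matrix measures and switching

A matrix measure is convex, and $\|e^{\tau M}\|\le e^{\tau\mu(M)}$ for $\tau\ge0$. Monotonic norms are invariant under sign changes of the coordinates [14]. If $M\le M'$ are Metzler, then $0\le e^{\tau M}\le e^{\tau M'}$. For a monotonic norm we also have $\mu(M)\le\mu(M')$ [1, Prop. 2]. The diagonal entries of a non-negative matrix are at most its spectral radius.

The next construction goes back to Rota and Strang [15].

**Lemma 1.** *Let $\mathcal M$ be a set of Metzler matrices. Suppose that the finite products of matrices $e^{\tau M}$, with $M\in\mathcal M$ and $\tau\ge0$, form a bounded set. Then some monotonic norm satisfies $\mu(M)\le0$ for all $M\in\mathcal M$.*

*Proof.* Take $|x|:=\sup_\Pi|\Pi\operatorname{abs}(x)|_1$, where $\Pi$ ranges over these products and $\operatorname{abs}$ acts entrywise. This is a monotonic norm in which every $e^{\tau M}$ is non-expansive. ∎

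Given a finite set $\mathcal N$ of non-negative matrices, choose a smooth periodic curve $N(t)$ in its convex hull that passes through every element. We call $f(t,x):=(N(t)-\eta I)x$ the network *generated by* $\mathcal N$. Its matrix $A$ is the entrywise maximum of $\mathcal N$. By convexity, (2) is equivalent to $\mu(N-V)\le0$ for all $N\in\mathcal N$.

### C. Cycles and diagonal scaling

**Lemma 2** (Fiedler and Pták [16]). *Assign a number $b_{ij}>0$ to each link $j\to i$. If the product around every simple cycle is at most one, then there is $d\in\mathbb R^m_{>0}$ with $b_{ij}d_j\le d_i$ on every link.*

*Proof.* Let $d_i$ be the largest product along a walk ending at $i$, where the empty walk has product one. The maximum exists because deleting a cycle does not decrease the product. ∎

## IV. Main results

We first reduce admissibility to a property of switching among single links. We then construct a good switching schedule and derive the bounds from it.

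### A. One link at a time

**Proposition 1.** *Suppose that Assumption 1 holds and $v$ is admissible. Let $M_{ij}:=a_{ij}E_{ij}-V$, where $i=j$ is allowed. Then every finite product of matrices $e^{\tau M_{ij}}$, $\tau\ge0$, has all its diagonal entries at most one.*

*Proof.* By continuity, it suffices to prove the claim after replacing $M_{ij}$ in each factor by

$$M':=|(J(t,x)+\eta I)_{ij}|\,E_{ij}-V,$$

with an arbitrary point $(t,x)$ for each factor. We find Metzler matrices $K'\ge M'$ such that the product of the factors $e^{\tau K'}$ has spectral radius at most one. The claim then follows from Section III-B.

Put $K:=J(t,x)+\eta I-V$. Assumption 1 gives $K_{kk}\ge-v_k$ for all $k$.

In case (a), take $K':=K$. Since $\mu(K)\le0$, the product has norm at most one.

In case (b), $\mu(\Sigma K\Sigma)\le0$ for every diagonal matrix $\Sigma$ of signs. If $i=j$, let $K'$ be the average of $\Sigma K\Sigma$ over all $\Sigma$, which is the diagonal part of $K$. If $i\ne j$, sign-symmetry gives a sign $\varepsilon$ with $\varepsilon K_{ij}\ge0$ and $\varepsilon K_{ji}\ge0$. Averaging over those $\Sigma$ with $\Sigma_{ii}\Sigma_{jj}=\varepsilon$ gives

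$$K':=\operatorname{diag}(K_{11},\dots,K_{mm})+|K_{ij}|E_{ij}+|K_{ji}|E_{ji}.$$

In both situations $K'\ge M'$ and $\mu(K')\le0$, so again the product has norm at most one.

In case (c), take $K':=K$. Let $z_1,\dots,z_n$ be the chosen points, let $\tau_1,\dots,\tau_n$ be the durations, and put $T:=\sum\tau_k$. Split $[0,T)$ into consecutive intervals of these lengths. Choose a smooth $T$-periodic curve $\xi$ in the convex hull of the $z_k$ that equals $z_k$ on the $k$th interval, except on a set of total measure at most $\delta$. This curve is a solution for the input $r:=\dot\xi-f(\xi)+V\xi$.

Let $\Phi$ be its monodromy matrix. Differentiating the flow at $\xi(0)$ and using (c) gives $\|\Phi^k\|\le Ce^{-\eta kT}$ for all $k$. Thus $\rho(e^{\eta T}\Phi)\le1$. As $\delta\to0$, the matrix $e^{\eta T}\Phi$ converges to the required product. ∎

### B. A schedule for arbitrary time scales

Let $u=(u_0,\dots,u_L)$, $L\ge1$, be positive numbers. They represent the decay rates along a path whose $l$th link leads from node $l-1$ to node $l$. Put $\bar u:=(u_0+u_L)/2$.

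A *schedule* for $u$ consists of

- a duration $T>0$;
- a step function $\sigma:[0,T)\to\{1,\dots,L\}$, which names the active link;
- a non-empty open set $S\subset\mathbb R^L$ whose points satisfy $0<t_1<\dots<t_L<T$ and $\sigma(t_l)=l$ for all $l$.

A signal that crosses link $l$ at time $t_l$, for each $l$, is attenuated by $e^{-c}$, where

$$c(t_1,\dots,t_L):=\sum_{l=0}^Lu_l(t_{l+1}-t_l),\qquad t_0:=0,\quad t_{L+1}:=T.$$

Let $|S|$ be the volume of $S$, and let $\bar c$ be the mean of $c$ over $S$. For $s\ge0$, define

$$R_u(s):=\inf\frac{\exp(\bar c+sT)}{|S|},$$

where the infimum is over all schedules. The parameter $s$ is a price for time. In the recursion below, it accounts for the decay at slower nodes that wait while the path is served.

**Lemma 3.** *The following hold for all $s\ge0$.*

1. *If $L=1$, then $R_u(s)\le e(s+\bar u)$.*
2. *If $0<k<L$, $u':=(u_0,\dots,u_k)$ and $u'':=(u_k,\dots,u_L)$, then $R_u(s)\le R_{u'}(s)R_{u''}(s)$.*
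3. *For every integer $n\ge1$, $R_u(s)\le\frac1nR_u\big(ns+(n-1)\bar u\big)$.*

*Proof.* For 1), take $S=(0,T)$, so that $\bar c=\bar uT$, and set $T=1/(s+\bar u)$.

For 2), run a schedule for $u'$ followed by one for $u''$, with $S:=S'\times(S''+T'\mathbb 1)$. The volumes multiply. The durations add, and so do the functions $c$.

For 3), repeat a schedule $n$ times and use the disjoint union of the sets $S+rT\mathbb 1$, $r=0,\dots,n-1$. On the $r$th copy, $c$ increases by $rTu_0+(n-1-r)Tu_L$. The new volume, duration and mean are therefore $n|S|$, $nT$ and $\bar c+(n-1)\bar uT$. ∎

The schedule below splits the path at its slowest interior node. It repeats the two halves often enough to match the time scale of that node.

**Proposition 2.** *Suppose that $u_l\ge\max(u_0,u_L)$ for $0<l<L$, and that $0\le s\le\frac12\max(u_0,u_L)$. Then*

$$R_u(s)\le e(s+\bar u)\prod_{l=1}^{L-1}(2eu_l).\tag{3}$$

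*Proof.* We use induction on $L$. The case $L=1$ is part 1) of Lemma 3.

Let $L\ge2$, and let $b=u_k$ be the smallest of $u_1,\dots,u_{L-1}$. The hypotheses give $s\le b/2$ and $s\le\bar u\le b$. Let $n\ge1$ be the largest integer such that

$$s':=ns+(n-1)\bar u\le b/2.$$

Note that $s'+\bar u=n(s+\bar u)$.

Split $u$ at $k$. In each half, the larger end value is $b$ and all interior values are at least $b$. So the induction hypothesis applies to both halves at the price $s'$. Parts 3) and 2) of Lemma 3 give

$$R_u(s)\le\frac{s+\bar u}{s'+\bar u}\;e^2\Big(s'+\frac{u_0+b}2\Big)\Big(s'+\frac{b+u_L}2\Big)\prod_{0<l<L,\ l\ne k}(2eu_l).$$

By the AM–GM inequality, the product of the two brackets is at most $(2s'+\bar u+b)^2/4$. Hence (3) follows from

$$(2s'+\bar u+b)^2\le8b(s'+\bar u).\tag{4}$$

Put $h:=b-2s'-\bar u$. The left side of (4) is $4b^2-4bh+h^2$, and the right side is $4b^2-4bh+4b\bar u$. It remains to show that $h^2\le4b\bar u$.

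From $0\le s'\le b/2$ we get $-\bar u\le h\le b$. Maximality of $n$ gives $s'+s+\bar u>b/2$, so $h<2s+\bar u\le3\bar u$. Thus $|h|\le b$ and $|h|\le3\bar u$, which gives $h^2\le3b\bar u$. ∎

### C. Lower bounds on the effort

**Theorem 2** (Converse cyclic small-gain theorem). *Suppose that Assumption 1 holds and $v$ is admissible. Then $v_i\ge a_{ii}$ and $v_i>0$ for all $i$. For every simple cycle $i_0\to i_1\to\dots\to i_L=i_0$, the product $\gamma:=\prod_{l=1}^La_{i_li_{l-1}}$ satisfies*

$$\gamma\le\tfrac12(2e)^L\prod_{l=1}^Lv_{i_l},\tag{5}$$

$$\gamma\le e^L\prod_{l=1}^L\frac{v_{i_{l-1}}+v_{i_l}}2.\tag{6}$$

*Moreover, for all $i\ne j$,*

$$a_{ij}a_{ji}\le4v_iv_j.\tag{7}$$

*Proof.* Proposition 1, applied to $e^{M_{ii}}$, gives $v_i\ge a_{ii}\ge0$. The conclusion of that proposition remains true for $v+\delta\mathbb 1$ with $\delta>0$. So we may prove the three inequalities for positive $v$ and then pass to the limit. Since every node lies on a cycle, (5) then shows that $v$ itself is positive.

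Put $u_l:=v_{i_l}$ and take any schedule for $u$. Let $\Phi$ be the transition matrix on $[0,T]$ of $\dot y=(N(t)-V)y$, where $N(t):=a_{i_li_{l-1}}E_{i_li_{l-1}}$ when $\sigma(t)=l$. Iterating the variation of constants formula gives

$$\Phi=\sum_{k\ge0}\ \int_{0<t_1<\dots<t_k<T}e^{-V(T-t_k)}N(t_k)\cdots e^{-V(t_2-t_1)}N(t_1)e^{-Vt_1}\,dt.$$

All terms are non-negative. Keep only the term $k=L$, and integrate only over $S$. Proposition 1 and Jensen's inequality give

$$1\ge\Phi_{i_0i_0}\ge\gamma\int_Se^{-c}\ge\gamma|S|e^{-\bar c}.$$

Therefore $\gamma\le R_u(0)$. Parts 1) and 2) of Lemma 3 now give (6). For (5), start the cycle at a node of smallest gain and apply Proposition 2 with $s=0$.

By the Lie product formula and Proposition 1, the diagonal entries of $e^{\tau(M_{ij}+M_{ji})}$ are at most one for all $\tau\ge0$. The $\{i,j\}$ block of this matrix is the exponential of

$$\tau\begin{bmatrix}-2v_i&a_{ij}\\a_{ji}&-2v_j\end{bmatrix}.$$

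The displayed matrix has real eigenvalues, and the trace of its exponential stays bounded. So both eigenvalues are non-positive and the determinant is non-negative. This is (7). ∎

**Theorem 3.** *Under Assumption 1,*

$$\mathrm{BAL}\le(1+\kappa)\,\mathrm{OPT},$$

*where one may take*

1. *$\kappa=2e\rho(G)$, in all cases;*
2. *$\kappa=2\rho(G)$, if $D^{-1}\hat JD$ is symmetric for some positive diagonal $D$;*
3. *$\kappa=e\Delta$, if $w=\mathbb 1$.*

*If in addition every $J_{ii}$ is constant, then with $c_0:=\sum_iw_ia_{ii}$,*

$$\mathrm{BAL}-c_0\le\kappa\,(\mathrm{OPT}-c_0).\tag{8}$$

*Proof.* Let $v$ be admissible. Theorem 2 gives $c_0\le w^Tv$, so for the first claim it suffices to show that

$$\mathrm{BAL}-c_0\le\kappa\,w^Tv.\tag{9}$$

In case 1), inequality (5) and Lemma 2 provide $d>0$ with $a_{ij}d_j/d_i\le2ev_i$ on every link. Let $p>0$ satisfy $Gp=\rho(G)p$. Then

$$\sum_{j\ne i}a_{ij}\frac{d_jp_j}{d_ip_i}\le2e\rho(G)v_i.$$

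Evaluating $F$ at the vector $(d_ip_i)$ gives (9).

In case 2), the off-diagonal entries of $D^{-1}\hat JD$ are $\sqrt{a_{ij}a_{ji}}$, which is at most $2\sqrt{v_iv_j}$ by (7). So $d_i:=D_{ii}/\sqrt{v_i}$ satisfies $a_{ij}d_j/d_i\le2v_i$ on every link, and we conclude as in case 1).

In case 3), inequality (6) and Lemma 2 provide $d>0$ with $a_{ij}d_j/d_i\le e(v_i+v_j)/2$ on every link. Each node is an end of at most $2\Delta$ links, so summing over the links gives (9).

If the $J_{ii}$ are constant, replace $f_i$ by $f_i-a_{ii}x_i$ and $v_i$ by $v_i-a_{ii}$. The closed loop is unchanged and Assumption 1 still holds. Inequality (9) for the new network gives (8). ∎

**Remark 1.** For vector subsystems, the hierarchical test of [4] requires $\mu_0(B(t,x)-V)\le-\eta$, where $B$ is the Metzler matrix of measures and norms of the Jacobian blocks. In case (a) our proofs use only the set of Jacobians, so they apply to $B$ in place of $J$. If $B$ satisfies Assumption 1, Theorem 3 therefore compares the design of [1] with the cheapest gains that pass this test. It makes no claim about other norms on the full state space.

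### D. Networks that attain the bounds

**Theorem 4.** *Fix $\eta,\varepsilon>0$. There are smooth cooperative networks on $\mathbb R^m$, satisfying Assumption 1, of each of the following kinds.*

1. *For every strongly connected $G$ and every $w$: a time-invariant network with graph $G$ and $\mathrm{BAL}/\mathrm{OPT}\ge1+2\rho(G)-\varepsilon$. Its majorant is symmetric if $G$ is.*
2. *For every $\Delta\ge1$ and $w=\mathbb 1$: a linear time-periodic network with all in- and out-degrees equal to $\Delta$ and $\mathrm{BAL}/\mathrm{OPT}\ge1+e\Delta-\varepsilon$.*
3. *For suitable $w$: a linear time-periodic directed ring with $\mathrm{BAL}/\mathrm{OPT}\ge5-\varepsilon$.*

*In each case the cheaper gains satisfy (2) for a monotonic norm.*

Thus cases 2) and 3) of Theorem 3 are exact. Case 1) is within a factor $e$ of the truth for every graph and all weights. Since a directed ring has $\rho(G)=1$, the constant $2e$ there cannot be replaced by a number below $4$.

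*Proof of 1).* Let $p,q>0$ be right and left Perron vectors of $G$. Set

$$v_i:=p_iq_i/w_i,\qquad a_{ij}:=2g_{ij}\sqrt{v_iv_j}\quad(i\ne j).$$

We build a network in which each node takes part in at most one interaction at any state.

Choose distinct integers $n_{ij}$, one for each ordered pair $(i,j)$. Let $\psi:\mathbb R\to[0,1]$ be smooth and supported in $(-\frac12,\frac12)$, with $\psi(0)=1$. For $0<\delta\le1$, put

$$\Psi(z):=\int_{-\infty}^z\psi(y/\delta)\,dy\in[0,\delta].\tag{10}$$

With $C:=\max_{i\neq j}a_{ij}\cdot\max|\psi'|$, define

$$f_i(x):=(C\delta-\eta)x_i+v_i\Psi(x_i-n_{ii})+\sum_{j\ne i}a_{ij}\,\psi(x_i-n_{ij})\,\Psi(x_j-n_{ij}).$$

Then

$$J_{ij}=a_{ij}\,\psi(x_i-n_{ij})\,\psi\Big(\frac{x_j-n_{ij}}\delta\Big)\quad(i\ne j),$$

$$J_{ii}+\eta=v_i\,\psi\Big(\frac{x_i-n_{ii}}\delta\Big)+\zeta_i(x),\qquad0\le\zeta_i\le2C\delta.$$

So Assumption 1 holds, $\hat J_{ij}=a_{ij}$ for $i\ne j$, and $\hat J_{ii}+\eta\ge v_i$.

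For $d_i:=p_i/\sqrt{v_i}$ and $i\neq j$, we have $w_ia_{ij}d_j/d_i=2q_ig_{ij}p_j$. The $i$th row and column sums of these entries both equal $2\rho(G)p_iq_i$. Theorem 1 gives

$$\mathrm{BAL}\ge(1+2\rho(G))\,w^Tv.$$

Each $x_i$ is at distance less than $\frac12$ from at most one integer. Hence, after a permutation, $J+\eta I-V-\operatorname{diag}(\zeta)$ is block diagonal. Its blocks are non-positive scalars or have the form

$$\begin{bmatrix}-v_i&2\theta\sqrt{v_iv_j}\\0&-v_j\end{bmatrix},\qquad0\le\theta\le1.$$

Each block has a negative semidefinite symmetric part. So $v+2C\delta\mathbb 1$ satisfies (2) in the Euclidean norm. Let $\delta\to0$. ∎

*Proof of 2).* Arrange $L\ge3$ layers of $\Delta$ nodes in a ring, and link every node to every node of the next layer. Take the network generated by the matrices $eE_{ij}$, one for each link, together with all the $E_{ii}$. Then $A=I+eG$ is balanced, and $\mathrm{BAL}=(1+e\Delta)m$.

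Consider switching among the generators for a time $T\le L/15$. Let $T'$ be the time spent on links. Since $e^{\tau E_{ii}}\le e^\tau I$, the transition matrix is entrywise at most $e^{T-T'}\sum_{k\ge0}\Phi_k$, where

$$\Phi_k:=\int_{0<t_1<\dots<t_k<T'}N(t_k)\cdots N(t_1)\,dt$$

and $N(\cdot)$ is the switching signal with the diagonal generators deleted.

Column $j$ of the integrand is either zero or $e^k$ times a coordinate vector. It is non-zero only if, for each $l$, the link active at time $t_l$ leaves the layer that lies $l-1$ steps after the layer of $j$.

For $1\le k\le L$, these layers are distinct. The $t_l$ are then confined to $k$ disjoint subsets of $[0,T']$, and the AM–GM inequality gives

$$\|\Phi_k\|_1\le(eT'/k)^k\le e^{T'}.$$

For $k>L$, we have $\|\Phi_k\|_1\le(eT')^k/k!\le(e^2/15)^k\le2^{-k}$. So the transition matrix has $L_1$ norm at most $(L+2)e^T$.

Cutting a longer interval into pieces of length at most $L/15$ gives the bound $(L+2)e^{\lambda T}$ for all $T$, where

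$$\lambda:=1+15\ln(L+2)/L.$$

By Lemma 1, $v=\lambda\mathbb 1$ satisfies (2) for a monotonic norm. Hence $\mathrm{OPT}\le\lambda m$. Let $L\to\infty$. ∎

Part 3) is proved in the Appendix.

**Example 1.** Every irreducible Metzler matrix whose graph is a tree can be symmetrized by a diagonal scaling. For the tridiagonal networks of [1, Example 2], the worst ratio under Assumption 1 is therefore exactly

$$1+4\cos\frac{\pi}{m+1}<5.$$

For a star it is $1+2\sqrt{m-1}$. For the complete graph with a symmetric majorant it is $2m-1$. Over all directed rings it is $1+e$ with equal weights, and between $5$ and $1+2e$ with arbitrary weights.

The saving in part 1) of Theorem 4 is achieved by the Euclidean norm. One might hope that optimizing over standard norms, without forming a majorant, always recovers most of the loss. This is false.

**Theorem 5.** *For every $\Delta\ge1$ and $w=\mathbb 1$, there is a linear time-periodic cooperative network satisfying Assumption 1, with $m=\Delta(\Delta+1)$ nodes and all degrees $\Delta$, such that $\mathrm{OPT}\le\mathrm{BAL}/\Delta$. For this network, any $v$ satisfying (2) costs*

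- *at least $\mathrm{BAL}/2$ if the norm is $|Dx|_p$, with $D$ positive diagonal and $1\le p\le\infty$;*
- *at least $\mathrm{BAL}/10$ if the norm is $(x^TQx)^{1/2}$, with $Q$ positive definite.*

*Proof.* The nodes are the ordered pairs of distinct elements of $\{0,\dots,\Delta\}$. Let $\mathcal I_b$ be the set of pairs ending in $b$, and $\mathcal O_b$ the set of pairs starting with $b$. These two sets are disjoint, and each of the families $(\mathcal I_b)$ and $(\mathcal O_b)$ partitions the nodes.

Take the network generated by all $0/1$ matrices supported in a single block $\mathcal O_b\times\mathcal I_b$. Its graph, known as a Kautz graph, is strongly connected and $\Delta$-regular. Thus $A=G$ is balanced and $\mathrm{BAL}=m\Delta$.

Let $|x|:=\max_b\sum_{j\in\mathcal I_b}|x_j|$. For a generator $N$, the vector $Nx$ is supported in one set $\mathcal O_b$, and its entries have modulus at most $|x|$. This set meets each $\mathcal I_{b'}$ in at most one node. Hence $\mu(N)\le\|N\|\le1$, and $\mathrm{OPT}\le m$.

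For a positive diagonal $D$, let $s_b$ be the sum of the entries of $DGD^{-1}$ in the block $\mathcal O_b\times\mathcal I_b$. Since $G$ is balanced, Theorem 1 gives $\sum_bs_b\ge m\Delta$.

Suppose that (2) holds for $|Dx|_p$. Let $N$ be the all-ones block on $\mathcal O_b\times\mathcal I_b$, let $M:=DND^{-1}-V$, and let $y$ be the indicator vector of $\mathcal I_b\cup\mathcal O_b$. With $p'$ conjugate to $p$, Hölder's inequality gives

$$y^Te^{\tau M}y\le|y|_{p'}|y|_p=y^Ty.$$

So $y^TMy\le0$, that is, $s_b\le\sum_{k\in\mathcal I_b\cup\mathcal O_b}v_k$. Summing over $b$ gives $m\Delta\le2\cdot\mathbb 1^Tv$.

Now suppose that (2) holds for the quadratic norm. Put $D:=\operatorname{diag}(\sqrt{Q_{ii}})$ and $P:=D^{-1}QD^{-1}$. Then $P_{ii}=1$, $|P_{ij}|\le1$, and

$$y^TP(DND^{-1}-V)y\le0$$

for all $y$ and all generators $N$. Draw independent uniform signs $\epsilon_k$. Set $y_j:=\epsilon_j$ on $\mathcal I_b$, $y_i:=2\epsilon_i$ on $\mathcal O_b$, and $y:=0$ elsewhere. Set $N_{ij}:=(1+\epsilon_i\epsilon_j)/2$ on $\mathcal O_b\times\mathcal I_b$. For $(i,j)$ in this block, $N_{ij}y_j=(\epsilon_i+\epsilon_j)/2$, and so

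$$\mathbb E\big[(Py)_iN_{ij}y_j\big]=(2+P_{ij})/2\ge\tfrac12.$$

Taking expectations in the quadratic inequality gives

$$s_b/2\le\sum_{j\in\mathcal I_b}v_j+4\sum_{i\in\mathcal O_b}v_i.$$

Summing over $b$ gives $m\Delta\le10\cdot\mathbb 1^Tv$. ∎

### E. The restrictions cannot be dropped

In the next two examples, $w=\mathbb 1$ and $a\to\infty$. In each case $\mathrm{BAL}\ge2a$, while gains independent of $a$ give contraction at rate $\eta$.

**Example 2.** Consider the linear networks with Jacobians

$$a\begin{bmatrix}0&1\\-1&0\end{bmatrix}\qquad\text{and}\qquad a\sin^2(t)\begin{bmatrix}-1&1\\1&-1\end{bmatrix}.$$

The first violates only sign-symmetry. The second violates only $J_{ii}+\eta\ge0$, although it has $\hat J+\eta I\ge0$. In both, $v=\eta\mathbb 1$ satisfies (2) in the Euclidean norm.

Monotonicity in (b) is also needed. The matrix $a(E_{21}+E_{31}+E_{42}-E_{43}+E_{14})$ satisfies Assumption 1 and is nilpotent. So $v=2\eta\mathbb 1$ satisfies (2) for a suitable quadratic norm.

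**Example 3.** State-dependent norms can save an unbounded factor if no inputs are present. Let

$$f(x):=a\big(\Psi(x_2-1),\ \Psi(x_1-1)\big)^T,$$

with $\Psi$ as in (10) and $\delta\le\min\{1/2,\ \eta/(2a)\}$. Take $v=2\eta\mathbb 1$.

Whenever $|x_i-1|\le\delta/2$, we have $\dot x_i\le-\eta$. Each coordinate therefore spends a total time of at most $\delta/\eta$ in this interval. It follows that $\int_0^\infty\|J(x(t))\|_\infty\,dt\le2a\delta/\eta\le1$. So the Jacobian $\Phi(t,x)$ of the flow satisfies $\|\Phi(t,x)\|_\infty\le e^{1-2\eta t}$.

The norm $|y|_x:=\sup_{t\ge0}e^{\eta t}|\Phi(t,x)y|_\infty$ lies between $|y|_\infty$ and $e|y|_\infty$, and the unforced network contracts in it at rate $\eta$. By (7), gains that work under all periodic inputs must instead satisfy $v_1v_2\ge a^2/4$.

## V. An application

Curing rates in an epidemic are local gains, and minimizing their cost is a standard design problem [17]. Consider the SIS model

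$$\dot x_i=(1-x_i)\sum_{j\ne i}b_{ij}(t)x_j-v_ix_i,\qquad x\in[0,1]^m.$$

The contact rates $b_{ij}(t)\ge0$ are bounded and continuous, and their suprema define a strongly connected graph. Let $B(t)$ be the matrix of these rates, with zero diagonal.

The Jacobian is Metzler, and $J(t,x)\le J(t,0)=B(t)$. Its diagonal may violate Assumption 1. However, the linearization at the origin satisfies the assumption, has constant diagonal, and has the same majorant. Any $v$ that satisfies (2) for the SIS model is admissible for the linearization. Hence (8) gives

$$w^T(v-\eta\mathbb 1)\ \ge\ \frac{w^T(v^*-\eta\mathbb 1)}{\kappa}.$$

So a single balancing computation yields both a design and a lower bound on the cost of every design that is contracting in a constant norm.

Suppose now that the graph is undirected and $\Delta$-regular, that every link has peak rate $b$, and that $w=\mathbb 1$. Then $v^*=(\eta+\Delta b)\mathbb 1$ and $\kappa=2\Delta$. The least total curing rate satisfying (2) lies in

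$$\big[\,m(\eta+b/2),\ \ m(\eta+\Delta b)\,\big].$$

Both ends occur. The upper end is attained if all contacts peak together, because then $J=\hat J$ at some point. The lower end is attained if, at any time, each node belongs to at most one active directed link. In that case the Euclidean measure satisfies $\mu_2(J(t,x))\le\mu_2(B(t))\le b/2$.

## VI. Conclusion

For the networks and norms considered here, the worst-case loss of the design in [1] is governed by the spectral radius of the interaction graph. At bounded degree the design is within a constant factor of optimal, whatever the size of the network and its time scales. On dense graphs it can lose a factor proportional to the number of nodes.

The worst ratio is determined exactly for symmetric majorants, and for equal weights as a function of the degree. We have not determined the best constant in case 1) of Theorem 3. It lies between $4$ and $2e\approx5.44$.

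## Appendix: Proof of part 3) of Theorem 4

Fix $\theta\in(0,1)$. For a directed ring with gains $v$, link strengths $a_{ij}$, and $a_{ii}:=\theta v_i$, consider

$$\dot x=\Big(\sum_{i,j}\sigma_{ij}(t)\,a_{ij}E_{ij}-V\Big)x,\tag{11}$$

where the $\sigma_{ij}\ge0$ are measurable and sum to at most one.

*Claim.* For every $L\ge2$ there is a ring of $L$ nodes for which (11) is exponentially stable, uniformly in $\sigma$, and the link strengths have product $\gamma=4^{L-1}\theta^2\prod_iv_i$.

The claim implies the theorem. Take the network generated by the matrices $a_{ij}E_{ij}$, with $w_i:=1/v_i$. Lemma 1 gives $\mathrm{OPT}\le L$, using a monotonic norm. The AM–GM inequality gives

$$\mathrm{BAL}\ge\theta L+L(4^{L-1}\theta^2)^{1/L}.$$

The quotient of these bounds tends to $5$ as $L\to\infty$ and $\theta\to1$.

We prove the claim by induction. For $L=2$, take $v=\mathbb 1$ and $a_{12}=a_{21}=2\theta$. The matrix in (11) then has Euclidean measure at most $\theta-1$.

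Suppose that the claim holds for $L$. Choose $T$ such that every solution of (11) with $x(0)=\mathbb 1$ satisfies $|x(T)|_\infty\le1/8$. Pick a link $j\to i$, of strength $a$, and route it through a new node with state $z$ and gain $\beta$. Give the link into this node strength $2\beta$, and the link out of it strength $2a$. This multiplies $\gamma/\prod v_i$ by $4$.

Let $\sigma_1,\sigma_2,\sigma_3$ be the switching functions of the incoming link, the outgoing link and the diagonal entry of the new node. Then

$$\dot z=\beta\big(2\sigma_1x_j-(1-\theta\sigma_3)z\big),$$

and the term $a\sigma_{ij}x_j$ in the equation for $x_i$ becomes $ay$, where $y:=2\sigma_2z$.

We show that, for large $\beta$, every solution starting at $\mathbb 1$ has all coordinates at most $1/2$ at time $T$. By positivity, every transition matrix over a time $T$ then has $L_\infty$ norm at most $1/2$, which proves the claim for $L+1$.

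Suppose that this fails along a sequence $\beta\to\infty$. Since $\sigma_1+\sigma_2\le1-\theta\sigma_3$,

$$\dot z\le\beta(1-\theta\sigma_3)(2x_j-z).\tag{12}$$

Hence $z(t)\le2\max_{[0,t]}x_j$. By Grönwall's inequality, $x$ and $z$ are bounded on $[0,T]$ uniformly in $\beta$, and so $x$ is uniformly Lipschitz. Also $x_j\ge e^{-v_jT}$.

Pass to a subsequence along which $x$ converges uniformly, and $y$ and all switching functions converge weak-$*$ in $L^\infty[0,T]$. Denote the limits by bars.

Fix an interval $\mathcal T\subseteq[0,T]$ and a constant $X>\max_{\mathcal T}\bar x_j$. For large $\beta$, almost everywhere on $\mathcal T$,

$$y+\frac d{dt}\frac{z^2}{2\beta X}\le(\sigma_1+\sigma_2)\Big(2z-\frac{z^2}X\Big)\le(\sigma_1+\sigma_2)X.$$

Integrating and letting $\beta\to\infty$ gives $\int_{\mathcal T}\bar y\le X\int_{\mathcal T}(\bar\sigma_1+\bar\sigma_2)$. As $\mathcal T$ and $X$ are arbitrary,

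$$0\le\bar y\le(\bar\sigma_1+\bar\sigma_2)\bar x_j\quad\text{almost everywhere.}$$

Thus $\bar x$ solves (11) for the ring of $L$ nodes, with $\sigma_{ij}:=\bar y/\bar x_j$ on the chosen link. It follows that $|\bar x(T)|_\infty\le1/8$.

Finally, $1-\theta\sigma_3\ge1-\theta>0$, so (12) gives $\limsup z(T)\le2\bar x_j(T)\le1/4$. For large $\beta$, all coordinates at time $T$ are therefore below $1/2$, a contradiction. ∎
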